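# A Short Proof that Linear Separators Can Be Co-Trained from One Labeled Example

Claude

*Autonomous unpublished manuscript*

In co-training, each example has two views, and either view determines the label. Balcan and Blum showed that if the views are independent given the label, then linear separators can be learned in polynomial time from unlabeled data and one labeled example, with no margin assumption. Their proof relies on the Outlier Removal Lemma, on a noise-tolerant algorithm for linear separators, and on the bootstrapping theorem of Blum and Mitchell.

In this paper we give a short, self-contained proof. Its main step is an elementary way to learn a linear separator from approximate averages. We group the mistakes of the current hypothesis by the signs of their coordinates, so that the average over some group is long enough to be estimated. The same learner also supplies the weak predictor needed to start co-training. The only outside facts used are Hoeffding's inequality and basic linear algebra.

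Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: Co-Training, Linear Separators, Statistical Queries, Ellipsoid Method.

## 1. INTRODUCTION

Unlabeled data is most useful when it has some structure related to the target function. In co-training [Blum and Mitchell 1998], that structure is redundancy: an example is a pair of points known to have the same label. The main algorithmic result of Balcan and Blum [2010, Theorem 19] shows how far this can go. If the target is a linear separator and the two points are independent given the label, then a polynomial-time learner needs only one label.

The difficulty is that points with $b$-bit coordinates can lie exponentially close to the target hyperplane, while a polynomial sample estimates averages only to inverse-polynomial accuracy. The original proof meets this difficulty twice. It first removes outliers and transforms the data, so that a random halfspace has a fair chance of being a weak predictor. It then passes this predictor, through the theorem of [Blum and Mitchell 1998], to the Statistical Query algorithm of [Blum et al. 1998], which combines outlier removal with a modified Perceptron algorithm. Finally, a case analysis of the hypotheses with low unlabeled error identifies a successful run.

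### 1.1 Our Contribution

We prove the full theorem without these results, using two observations.

- *Cancellation is easy to prevent.* The ellipsoid method can cut along an average of misclassified points, each multiplied by its label. This average may be too short to estimate. So we normalize the points in the coordinates of the current ellipsoid, and average only those on which a given coordinate has a given sign. That coordinate cannot cancel, and one of these averages must be long.
- *The learner finds its own weak predictor.* Run it with the label replaced by the label's mean. If none of its queries is correlated with the label, then the answers are accurate and it finds a good hypothesis. So either a query or a hypothesis is correlated with the label.

The first observation is, to our knowledge, new in this setting. The second adapts a standard argument about Statistical Queries. Section 5 gives the sources of the other ideas.

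### 1.2 Structure of this Paper

Section 2 states the theorem. Section 3 gives the learner for a single view, and Section 4 runs it on unlabeled pairs. Section 5 compares the proof with earlier work. Appendix A states the textbook facts we use.

## 2. A FORMAL FRAMEWORK

Let $n=d+1$, and let $X$ be the set of integer vectors $x\in R^n$ with entries of absolute value at most $2^b$ and positive last entry. A point of $\{-2^b,\ldots,2^b\}^d$ is placed in $X$ by appending a $1$. A rational point written with $b$ bits is placed in $X$ by appending a $1$ and clearing denominators. We write $\|\cdot\|$ for the Euclidean norm.

A *linear separator* is a function $f(x)=\mathrm{sign}(w\cdot x)$ on $X$, with $\mathrm{sign}(0)=1$. By slightly increasing the last entry of $w$ and then scaling, we can always arrange that $f(x)\,w\cdot x\ge1$ on all of $X$. In particular, the class is closed under negation. It also contains the two constants.

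An *unlabeled example* is a pair $\langle x_1,x_2\rangle$ drawn from an unknown distribution $D$ over $X\times X$. We assume that there are linear separators $c_1,c_2$ with $c_1(x_1)=c_2(x_2)$ with probability one. This common value $y\in\{-1,1\}$ is the *label*. A *labeled example* is an independent draw from $D$ together with its label. The error of a hypothesis $f$ for view $i$ is $err(f)=\mathbf{Pr}[f(x_i)\ne y]$.

THEOREM 1. *Suppose that $x_1$ and $x_2$ are independent given $y$. There is an algorithm that, given $\epsilon,\delta\in(0,1)$, runs in time $poly(d,b,1/\epsilon,1/\delta)$, uses polynomially many unlabeled examples and one labeled example, and with probability at least $1-\delta$ outputs for each view a linear separator of error at most $\epsilon$.*

**Note:** Theorem 19 of [Balcan and Blum 2010] is the case in which $c_1=c_2$ and the views have the same distribution. Theorem 1 also covers the extension to $c_1\ne c_2$ sketched there. The class $\mathcal C$ of linear separators over the grid has $\log_2|\mathcal C|\ge\max(d,b)$, so this is efficient $\mathrm{PAC}_{\mathrm{SSL}}$-learning in their sense. Nothing is assumed about margins or about the balance of the labels.

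## 3. LEARNING FROM AVERAGES

In this section there is one view. The point $x$ has an arbitrary distribution over $X$, and $y=c(x)$ for a linear separator $c$. The learner sees the data only through Statistical Queries [Kearns 1998]. A *query* is a pair of functions $g_0,g:X\to[-1,1]$, and we call $g$ its *label part*. An answer is *$\tau$-accurate* if it is within $\tau$ of $\mathbf E[g_0(x)+y\,g(x)]$.

### 3.1 A rescaling step

We begin with a crude form of the shallow-cut ellipsoid step.

LEMMA 2. *For $0<\lambda\le1$ and $u\in R^n$, the affine map*

$$R_u(v)=\frac{v-\lambda(1-u\cdot v)\,u}{1+4\lambda^2}$$

*is invertible and multiplies volumes by $(1+\lambda\|u\|^2)/(1+4\lambda^2)^n$. If $\|u\|\le1$, $\|v\|\le1$ and $u\cdot v\ge-\lambda$, then $\|R_u(v)\|\le1$.*

PROOF. The linear part of $R_u$ is $(I+\lambda uu^T)/(1+4\lambda^2)$, which has the stated determinant. For the second claim let $a=u\cdot v$, so that $-a\le\lambda$ and $0\le1-a\le2$. The squared norm of the numerator is

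$$\|v\|^2-2\lambda a(1-a)+\lambda^2(1-a)^2\|u\|^2\;\le\;1+8\lambda^2\;\le\;(1+4\lambda^2)^2.\qquad\square$$

### 3.2 The learner

Let $\eta$ be the desired error rate, with $1/\eta$ a positive integer, and set

$$\gamma=\frac{\eta}{8n},\qquad \lambda=\frac{\gamma^2}{16n},\qquad \tau=\frac{\lambda}{2n},\qquad W=(n2^b)^{n+1},\qquad T=\frac{\lceil\log_2(2W^2)\rceil}{\lambda^2}.$$

The learner keeps an invertible affine map $F$ of $R^n$, initially the identity. It repeats the following steps $T$ times.

(1) Write $F^{-1}(v)=w+Bv$. Record the hypothesis $f(x)=\mathrm{sign}(w\cdot x)$, and define
$$z(x)=-f(x)\,\frac{B^Tx}{\|B^Tx\|_1}.$$

(2) For each of the $2n$ signed coordinate vectors $e\in\{\pm e_1,\ldots,\pm e_n\}$, estimate
$$m_e=\mathbf E\left[\frac{1-yf(x)}{4}\;\mathbf 1[e\cdot z(x)>0]\;z(x)\right].$$
Use one query per coordinate, and round each answer to the nearest multiple of $\tau$ in $[-1,1]$.

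(3) Let $u$ be the longest of the $2n$ estimates, and replace $F$ by $R_u\circ F$.

THEOREM 3. *If all answers are $\tau$-accurate, then some recorded hypothesis has error at most $\eta$. Whatever the answers are, the learner runs in time $poly(n,b,1/\eta)$, and its queries and hypotheses can be evaluated within the same bound.*

PROOF. Consider the set of weight vectors

$$K=\{w':\ \|w'\|\le1,\ \ c(x)\,w'\cdot x\ge0\text{ for all }x\in X\}.$$

We first check that $K$ is not too small. The polyhedron given by $c(x)\,w'\cdot x\ge1$ for all $x\in X$ is nonempty, and $X$ spans $R^n$, so it has a vertex $w^*$. By Cramer's rule the entries of $w^*$ are at most $n!\,2^{bn}$ in absolute value, so $\|w^*\|\le W$. Since $\|x\|\le W$ on $X$, every $w'$ within $1/W$ of $w^*$ satisfies $c(x)\,w'\cdot x\ge0$ on $X$. Scaling by $1/(2W)$ shows that $K$ contains a ball of radius $1/(2W^2)$.

Now suppose that the answers are $\tau$-accurate and that every recorded hypothesis has error greater than $\eta$. We show by induction that $F(K)$ stays in the unit ball. Fix a round. Each $m_e$ is estimated to within $2\tau\sqrt n\le\lambda$ in norm, and the factor $(1-yf(x))/4$ equals $1/2$ on mistakes and $0$ elsewhere.

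*The vector $u$ is long.* For every $x$ we have $\sum_e\mathbf 1[e\cdot z>0]\,(e\cdot z)=\|z\|_1=1$. Therefore

$$\sum_e e\cdot m_e=\frac{err(f)}{2}>\frac{\eta}{2},$$

and some $m_e$ has norm at least $\eta/(4n)=2\gamma$. Every $m_e$ has norm at most $1/2$. Since $\lambda\le\gamma\le 1/2$, we get $\gamma\le\|u\|\le1$.

*The vector $u$ gives a valid cut.* Let $v=F(w')$ with $w'\in K$, so that $Bv=w'-w$ and $\|v\|\le1$. On a mistake we have $-f(x)=y$ and $y\,w\cdot x\le0\le y\,w'\cdot x$, and so

$$v\cdot z(x)=\frac{y\,(w'-w)\cdot x}{\|B^Tx\|_1}\ge0.$$

Hence $v\cdot m_e\ge0$ for every $e$, which gives $u\cdot v\ge-\lambda$. By Lemma 2, $R_u(v)$ lies in the unit ball. This completes the induction.

*The volume grows.* By Lemma 2, each round multiplies the volume of $F(K)$ by at least

$$\frac{1+\lambda\gamma^2}{(1+4\lambda^2)^n}\;\ge\;\exp\left(\frac{\lambda\gamma^2}{2}-4n\lambda^2\right)\;=\;\exp(4n\lambda^2).$$

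After $T$ rounds, the ratio of this volume to that of the unit ball is at least $\exp(4n\lambda^2T)/(2W^2)^n>1$. This is a contradiction.

For the running time, note that $1/\lambda$ and $1/\tau$ are integers. Because of the rounding in step (2), the coefficients of each $R_u$ are $O(\log(n/\eta))$-bit integers over a common denominator of that size. So the coefficients of $F$ have $O(T\log(n/\eta))$ bits, and $w$, $B$, $f(x)$ and $z(x)$ can be computed exactly in polynomial time. □

**Interpretation:** The validity of the cut depends only on the sign of $v\cdot z(x)$ at each mistake. We are therefore free to rescale each mistake and to discard any of them. Steps (1) and (2) use this freedom to make the average long, which is why no margin is needed.

## 4. CO-TRAINING WITH LINEAR SEPARATORS

We return to two views that are independent given $y$. Let $V=\mathrm{Var}(y)=4\,\mathbf{Pr}[y=1]\,\mathbf{Pr}[y=-1]$. The less likely label has probability between $V/4$ and $V/2$.

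Let $h$ be a $[-1,1]$-valued function of one view. Since $y$ takes only two values, we can write

$$\mathbf E[h\mid y]=\alpha(h)+\beta(h)\,y,\qquad |\alpha(h)|,\,|\beta(h)|\le1,$$

taking $\beta(h)=0$ if $V=0$. If $g$ is such a function of the other view, then conditioning on $y$ gives

$$\mathbf E[hg]=\mathbf E[(\alpha(h)+\beta(h)y)\,g],\tag{1}$$

$$\mathrm{Cov}(h,y)=V\beta(h),\qquad \mathrm{Cov}(h,g)=V\beta(h)\beta(g).\tag{2}$$

If $f$ is a hypothesis and $V>0$, then $1-\beta(f)=\mathbf{Pr}[f\ne y\mid y=1]+\mathbf{Pr}[f\ne y\mid y=-1]$. Therefore

$$err(f)\;\le\;1-\beta(f)\;\le\;4\,err(f)/V.\tag{3}$$

### 4.1 The algorithm

Let $\theta=1/\lceil\max(1/\epsilon,2/\delta)\rceil$ and $\eta=\theta^2/20$, and take the learner and the tolerance $\tau$ of Section 3.2 for this $\eta$. Let $G$ be the set of multiples of $\tau/4$ in $[-2/\tau,2/\tau]$.

For $\{i,j\}=\{1,2\}$ and a real function $\ell$ of view $j$, let $\mathrm{Run}(i,\ell)$ denote a run of the learner on view $i$ with $\ell$ in place of the label. That is, each query $(g_0,g)$ is answered by the average of $g_0(x_i)+\ell(x_j)\,g(x_i)$ over a fresh unlabeled sample. The algorithm has four phases.

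(A) For each view $j$ and each constant $t\in G$, perform $\mathrm{Run}(j,t)$. Let $H_j$ consist of all hypotheses and all label parts of queries from the runs on view $j$.

(B) For both choices of $(i,j)$, each $h\in H_j$ and all $s,t\in G$, perform $\mathrm{Run}(i,\,sh+t)$. Let $L_i$ consist of all hypotheses from these runs on view $i$.

(C) For each $(f_1,f_2)\in L_1\times L_2$, estimate $\mathrm{Cov}(f_1(x_1),f_2(x_2))$ from fresh averages of $f_1f_2$, $f_1$ and $f_2$. Keep the pair with the largest estimate. If this estimate is below $\theta$, replace both functions by the constant $1$.

(D) Draw the labeled example $(\langle x_1,x_2\rangle,y)$. Multiply both functions by the sign $y\,f_1(x_1)$ and output them.

### 4.2 Analysis

Call the unlabeled data *good* if every average taken in phases (A)–(C) is within $\tau/4$ of its expectation.

LEMMA 4. *If the data is good and $V\ge8\eta$, then each $L_i$ contains a hypothesis of error at most $\eta$.*

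PROOF. On good data, the answers in a run are $\tau$-accurate provided that $|\mathbf E[(y-\ell)g]|\le3\tau/4$ for every label part $g$ of that run.

Let $j$ be the other view. We claim that some $h\in H_j$ has $|\beta(h)|\ge\tau/2$. Suppose not, and choose $t\in G$ within $\tau/4$ of $\mathbf E[y]$. By (2), every label part $g$ of $\mathrm{Run}(j,t)$ in phase (A) satisfies

$$|\mathbf E[(y-t)g]|\;\le\;|\mathrm{Cov}(g,y)|+|\mathbf E[y]-t|\;\le\;3\tau/4.$$

By Theorem 3, this run records some $f\in H_j$ with $err(f)\le\eta$. Then (3) gives $\beta(f)\ge1/2$, a contradiction.

Fix such an $h$ and let $\ell^*=(h-\alpha(h))/\beta(h)$. By (1), $\mathbf E[\ell^*g]=\mathbf E[yg]$ for every $[-1,1]$-valued function $g$ of view $i$. The coefficients $1/\beta(h)$ and $-\alpha(h)/\beta(h)$ lie in $[-2/\tau,2/\tau]$, so there are $s,t\in G$ with $|sh+t-\ell^*|\le\tau/2$ everywhere. The answers in $\mathrm{Run}(i,sh+t)$ are therefore $\tau$-accurate, and Theorem 3 applies. □

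PROOF OF THEOREM 1. We have $|G|=O(1/\tau^2)$, and each run makes $2n^2T$ queries and records $T$ hypotheses. So the number of averages is at most some $N=poly(d,b,1/\epsilon,1/\delta)$. Each averaged function is bounded by $1+4/\tau$ and is fixed before its sample is drawn. By Hoeffding's inequality and a union bound, $O(\tau^{-4}\log(N/\delta))$ examples per average make the data good with probability at least $1-\delta/2$. By Theorem 3, the total running time is polynomial.

Assume the data is good. Then every covariance is estimated to within $3\tau/4\le\eta$. We claim that after phase (C) there is a sign $\sigma$ such that

$$err(\sigma f_1)\le\theta\quad\text{and}\quad err(\sigma f_2)\le\theta.\tag{4}$$

Note that the constant pair satisfies (4) whenever $V\le2\theta$.

If $V<\theta/2$, then by (2) every estimate is below $\theta/2+\eta\le\theta$. So the constant pair is chosen, and (4) holds.

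Otherwise $V\ge\theta/2\ge8\eta$. By Lemma 4, (2) and (3), some pair has covariance at least $V(1-4\eta/V)^2\ge V-8\eta$. The largest estimate is therefore at least $V-9\eta$. If it is below $\theta$, then $V\le2\theta$ and the constant pair again satisfies (4). If not, the pair kept has covariance at least $V-10\eta$, and (2) gives

$$\beta(f_1)\beta(f_2)\;\ge\;1-10\eta/V\;\ge\;1-\theta.$$

Both factors lie in $[-1,1]$. Hence they have a common sign $\sigma$, and $\beta(\sigma f_i)\ge1-\theta$ for $i=1,2$. Now (3) gives (4).

The labeled example is independent of the unlabeled data. By (4), with probability at least $1-\theta\ge1-\delta/2$ it satisfies $y=\sigma f_1(x_1)$. In that case phase (D) outputs $\sigma f_1$ and $\sigma f_2$, which have error at most $\theta\le\epsilon$. The total probability of failure is at most $\delta$. □

## 5. RELATED WORK

### 5.1 Relationship to the Original Proof

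The table shows what replaces each ingredient of the proof in [Balcan and Blum 2010].

| Task | Original proof | This proof |
|---|---|---|
| Learn from averages with no margin | Algorithm of [Blum et al. 1998], cited | Lemma 2 and Theorem 3 |
| Find a weak predictor | Outlier Removal Lemma [Blum et al. 1998; Dunagan and Vempala 2001], cited; then a linear transformation, VC bounds and random halfspaces | First half of Lemma 4 |
| Bootstrap from it | Theorem of [Blum and Mitchell 1998], cited | Second half of Lemma 4 |
| Select a hypothesis | Four types of compatible hypotheses, and VC bounds | Largest covariance |

We know of no other published proof of the full theorem. Blum and Mansour [2017] relax independence to weak dependence, but they require an inverse-polynomial margin and a distribution centered at the origin. Diakonikolas et al. [2024] also treat weak dependence, in an active learning model where the learner requests labels.

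### 5.2 Connections to Noise-Tolerant Learning of Separators

Updating with an average of mistakes goes back to [Bylander 1994; Blum et al. 1998]. The closest precedent for Section 3 is Cohen [1997], who runs the ellipsoid method on noisy data; see also [Chen et al. 2020]. Feldman et al. [2017] estimate a cut in the norm of the current ellipsoid, within a center-of-gravity method for convex optimization. Shallow cuts and the volume argument are classical [Grötschel et al. 1988]. What we add is the grouping by coordinate signs, which yields an estimable cut by a one-line identity.

One could also update the original proof by substituting later tools. The rescaled Perceptron of Dunagan and Vempala [2008], which like our learner renormalizes the points after each change of coordinates, can replace the algorithm of [Blum et al. 1998]. It needs a Perceptron phase, a randomized improvement phase and a probabilistic analysis of the rescaling. Approximate Forster transforms [Diakonikolas et al. 2023] can replace outlier removal, but computing them is a substantial result in itself. The learner of Section 3 is a single deterministic loop with no subroutine of either kind.

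### 5.3 Sources of the Co-Training Argument

Using one view to give noisy labels to the other is the idea of [Blum and Mitchell 1998]. The function $\ell^*$ is the usual unbiased correction for class-dependent noise [Natarajan et al. 2013], and trying a grid of noise parameters follows [Kearns 1998]. The splitting of a query into two parts appears in [Bshouty and Feldman 2002]. The principle that a successful Statistical Query learner must produce a function correlated with the target underlies the lower bounds of [Blum et al. 1994].

The product formula in (2), and its use for ranking classifiers without labels, appear in [Parisi et al. 2014]. The overall plan of listing candidates, choosing among them with unlabeled data, and spending the label on the sign is that of [Balcan and Blum 2010].

## 6. CONCLUSIONS

Co-training of linear separators from one label follows from a volume argument and a covariance identity. The points need no preprocessing, and one learner serves both to find a weak predictor and to improve it.

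### 6.1 Open Problems

We chose the parameters to keep the proof short. The resulting polynomials are large, and we claim no improvement in running time. It would be interesting to have an equally short proof in which the number of unlabeled examples does not depend on $b$. It is also natural to ask whether the learner of Section 3 can help remove the margin assumption of [Blum and Mansour 2017], where (1) and (2) no longer hold.

## A. STANDARD RESULTS

THEOREM 5 [Hoeffding 1963]. *The average of $k$ independent copies of a random variable with values in $[-M,M]$ differs from its expectation by more than $\xi$ with probability at most $2\exp(-k\xi^2/(2M^2))$.*

We also use two facts of linear algebra; see [Schrijver 1986]. First, if a matrix $A$ with $n$ columns has rank $n$ and the polyhedron $\{w:Aw\ge\mathbf 1\}$ is nonempty, then the polyhedron has a vertex, that is, a point at which $n$ linearly independent constraints hold with equality. Second, an invertible rational matrix can be inverted in time polynomial in its bit length.
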